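# A Convexity Dichotomy for Recurrent Routing with Piecewise Linear Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

A service agent travels among the nodes of a directed graph and is paid at every visit according to the time since its previous visit there. Maximizing its mean payoff is known to be PSPACE-hard. We ask which payoff functions are responsible. Fix a piecewise linear shape, and let every node rescale it and add an affine term. If the shape is convex, the best value of a periodic schedule is computable in polynomial time, and a simple cycle attains it whenever any periodic schedule does. For every other shape, the threshold problem is PSPACE-complete and optimal periods can be superpolynomially long.

We also show that non-periodic schedules can beat all periodic ones, contrary to an earlier claim. We determine their best value when the final slopes of the payoffs are non-positive and either this value is positive or waiting is forbidden.

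## 1 Introduction

In periodic maintenance, the worth of a service action depends on when the previous one took place. Klaška, Kučera, Musil and Řehák [2023] model this by the *infinite horizon recurrent routing problem (IHRRP)*. Every node $v$ pays $P_v(t)$ when the agent returns after $t$ time units, and the agent maximizes its long-run income per time unit. The model admits any eventually affine function $P_v$. Its authors prove PSPACE-hardness using payoffs that imitate deadlines, and then develop heuristics based on randomized finite-memory (RFM) schedules.

**Motivation.** A service provider typically offers one type of contract, adjusted to each customer's prices and time scale. The contract may charge for the elapsed time subject to a minimum, as in $\max\{1,t\}$, or subject to a cap, as in $\min\{1,t\}$. It may also pay a fixed bonus inside a time window. Hardness for deadlines does not tell us which of these contracts are difficult. Hence we ask: *for which shapes of the payoff function is IHRRP tractable?*

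**Our contribution.** We answer this question for all piecewise linear shapes, including those with jumps. Nodes may rescale the shape and add affine terms, and traversal times need not be symmetric.

(1) For *convex* payoffs, the best value of a periodic schedule is computable in polynomial time. If it is attained, then a simple cycle without waits attains it (Theorem 1).

The proof splits any cycle into simple ones in a way that is good for all convex payoffs at once.

(2) For *every* non-convex shape, comparing the best periodic value with a threshold is PSPACE-complete. Optimal periodic and RFM schedules may need superpolynomial memory (Theorem 2).

Concave shapes express deadlines, so for them hardness follows easily from earlier work. The main difficulty lies in shapes such as a convex function with a tiny dent, which on the whole reward irregular visits. Our reduction for these shapes sends the agent around a fixed ring and encodes a computation in small fluctuations of its arrival times.

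(3) Suppose that the final slopes of the payoffs are non-positive, and that the value is positive or waiting is forbidden. Then we determine the value over *all* schedules (Theorem 3). The agent is charged only the *largest* penalty of a neglected node, whereas a periodic schedule is charged the *sum*.

Consequently, Theorem 1 and Proposition 1 of [Klaška et al., 2023] do not hold as stated; the former asserts that some periodic schedule is always optimal. The separation between (1) and (2) persists for general schedules, given non-positive slopes, positive thresholds and unary traversal times (Corollary 1).

**Example.** Consider a cycle of duration $10$ that visits $u$ at times $0,2$ and $v$ at times $1,6$. The return times are $2,8$ for $u$ and $5,5$ for $v$. Splitting the cycle at $v$ changes the return times of $u$ to $5,5$, which can decrease a convex payoff. Cutting out the *shortest* return instead leaves two cycles of durations $2$ and $8$. Both nodes now have return times $2,8$, and no convex payoff has decreased. This is the idea behind (1).

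For (3), take nodes $o,u,v$ with unit traversal times and no waiting. Let $P_o(t)=3$ and $P_u(t)=P_v(t)=-2t$, where $u,v$ are compulsory. A periodic schedule pays $2$ per time unit for each of $u,v$, whether it visits them or not. Its value is thus at most $-1$. Now let the agent loop at $o$ and visit $u$ and $v$ alternately at the times $2!,3!,4!,\dots$. Whenever it pays one debt, all earlier payments have become negligible. The value of this schedule is $3-2=1$.

### 1.1 Related Work

Ho and Ouaknine [2015] prove that routing with recurrent deadlines is PSPACE-complete, starting from the periodic satisfiability problem of Orlin [1981]. They also use primes to force long periods. Klaška et al. [2023] turn deadlines into payoffs, and Kleinberg and Mishra [2026] use the payoffs $\min\{1,t/a\}$ for the same purpose in an NP-hardness proof without travel. Our treatment of concave shapes adapts these arguments.

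Increasing concave payoffs without travel are the subject of recharging bandits [Kleinberg and Immorlica, 2018]. On graphs, Dimitrova et al. [2017] prove NP-hardness for payoffs proportional to $1-\gamma^t$ and solve the linear case in polynomial time. Constant payoffs give the classical maximum ratio cycle problem [Megiddo, 1979]. We know of no earlier treatment of general convex payoffs in this model, and of no classification by shape.

Fixing the admissible functions and classifying the resulting problems is customary for valued constraints [Kolmogorov and Živný, 2013]. We also use two standard ideas: encoding computations by tilings [van Emde Boas, 1997], and schedules with rapidly growing phases, as in multi-dimensional mean-payoff games [Velner et al., 2015].

## 2 Mathematical Model

We use the model of [Klaška et al., 2023]. The bracket $[\,\cdot\,]$ is $1$ if the enclosed condition holds and $0$ otherwise.

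### 2.1 Service Specifications and Shapes

A *service specification* $\mathcal S$ consists of:

- a finite set $S$ of nodes and traversal times $\mathit{time}\colon S\times S\to\mathbb N_+$;
- a set $D\subseteq S\times S$ of moves that may be prolonged by integer waits;
- payoff functions $P_v\colon\mathbb N_+\to\mathbb Q$, where $P_v$ is affine with *slope* $c_v$ from some point $k_v$ on.

Slopes vanish outside a set $C$ of *compulsory* nodes. The input lists $P_v(1),\dots,P_v(k_v),c_v$, and numbers are in binary. Thus $k_{\max}=\max_v k_v$ is at most the input size. We call $P_v$ *convex* if $P_v(t+1)-P_v(t)$ is non-decreasing.

A *shape* is a function $\varphi\colon(0,\infty)\to\mathbb R$ with finitely many affine pieces, whose coefficients and breakpoints are rational. At every breakpoint, $\varphi$ is continuous from at least one side. A payoff function *has shape* $\varphi$ if it equals
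$$f+c\,t+w\,\varphi(t/r)$$
for some rationals $f,c,w,r$ with $w\ge0$ and $r>0$. These parameters may differ between nodes. Note that every payoff function extends to a shape by linear interpolation.

### 2.2 Schedules, Cycles, Values

A *schedule* $\alpha$ visits nodes $v_1,v_2,\dots$ at times $0=T_1<T_2<\cdots$. Here $T_{i+1}-T_i$ is $\mathit{time}(v_i,v_{i+1})$ plus an admissible wait. Let $t_i$ be the time since the previous visit to $v_i$, or since the start if there is none, and put $P_v(0)=0$. The value of $\alpha$ is
$$\mathrm{MP}^C(\alpha)=\liminf_{n\to\infty}\frac{\sum_{i\le n}P_{v_i}(t_i)}{T_{n+1}}+\sum_{v\in F(\alpha)}c_v,$$
where $F(\alpha)$ is the set of nodes visited finitely often. The supremum over all schedules is $\mathrm{Val}^C$. We write $\mathrm{Per}$ for the supremum over periodic schedules.

Put $Q_v(t)=P_v(t)-c_vt$. This function is constant for $t\ge k_v$. Let $\mathit{last}_v(n)$ be the time of the last visit to $v$ among the first $n$ visits, or $0$ if there is none. Then
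$$\sum_{i\le n}P_{v_i}(t_i)=\sum_{i\le n}Q_{v_i}(t_i)+\sum_v c_v\,\mathit{last}_v(n).\tag{1}$$

A *cycle* $\beta$ is a closed walk with admissible waits. Its *length* is the number of moves, $T(\beta)$ is its duration, and $S(\beta)$ is its set of nodes. It is *simple* if it visits each of its nodes once per period. The *gaps* of a node are the intervals between its cyclically consecutive visits, and their durations add up to $T(\beta)$.

Let $W(\beta)$ be the sum of $Q_v(t)$ over all nodes $v$ and all their gaps $t$. Put
$$\rho(\beta)=W(\beta)/T(\beta),\qquad \rho^*=\sup_\beta\rho(\beta).$$
By (1), repeating $\beta$ has value $\rho(\beta)+\sum_vc_v$. Hence $\mathrm{Per}=\rho^*+\sum_vc_v$.

An *RFM schedule* with memory $M$ is an irreducible Markov chain on a subset of $S\times M$, with a fixed admissible wait on each transition. Almost all of its runs have the same value. We call a cycle or an RFM schedule *optimal* if its value is $\mathrm{Per}$.

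**Proposition 1.**

*(a) If $\rho^*>0$, an optimal cycle exists.*

*(b) Deciding whether $\mathrm{Per}\ge\lambda$ for a given rational $\lambda$ is in PSPACE.*

*(c) No RFM schedule has value above $\mathrm{Per}$. If one with memory $M$ is optimal, then so is a cycle of length at most $|S||M|$.*

## 3 The Dichotomy for Periodic Schedules

Let IHRRP($\varphi$) be the problem of deciding whether $\mathrm{Per}\ge\lambda$, restricted to specifications whose payoffs all have shape $\varphi$. We now state results (1) and (2). All proofs are in Appendix A.

**Theorem 1.** *Suppose that all payoff functions are convex. A cycle $\gamma$ maximizing $\rho$ among simple wait-free cycles is computable in polynomial time. If $D=\emptyset$ or $\rho(\gamma)\ge0$, then $\gamma$ is optimal. Otherwise, $\rho^*=0$ and no cycle is optimal.*

In the last case, the agent approaches $\mathrm{Per}$ by waiting longer and longer. The payoffs in Theorem 1 need not share a shape.

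**Theorem 2.** *Let $\varphi$ be any non-convex shape.*

*(a) IHRRP($\varphi$) is PSPACE-complete. Hardness holds with zero slopes, a positive threshold, and polynomially bounded traversal times satisfying the triangle inequality. It holds both for $D=\emptyset$ and for $D=S\times S$.*

*(b) For infinitely many $n$, there is a specification of size polynomial in $n$, with payoffs of shape $\varphi$, in which optimal cycles exist and all have length at least $2^n$. Its optimal RFM schedules need at least $2^n/|S|$ memory states.*

Thus no shape has intermediate complexity. In particular, no shape gives an NP-complete problem unless NP equals P or PSPACE. The memory requirements are separated without any complexity assumption. For each shape, either memoryless deterministic schedules suffice whenever $\mathrm{Per}$ is attained, or even randomized schedules need superpolynomial memory to attain it.

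Among the contracts of Section 1, the minimum charge is easy, while the cap and the time window are hard. So is the single step $[t\ge1]$.

## 4 General Schedules

Assume that $c_v\le0$ for all $v$, and call $\pi_v=-c_v$ the *penalty* of $v$. For $X\subseteq S$, put
$$\pi(X)=\sum_{v\in X}\pi_v,\qquad \mu(X)=\max_{v\notin X}\pi_v,$$
where $\mu(S)=0$. Define
$$U=\sup_\beta\ \bigl(\rho(\beta)-\pi(S(\beta))-\mu(S(\beta))\bigr).$$
Replacing the maximum in $\mu$ by a sum would turn $U$ into $\mathrm{Per}$.

**Theorem 3.** *If all slopes are non-positive, then $U\le\mathrm{Val}^C\le\max\{U,0\}$. If moreover $D=\emptyset$ or $\mathrm{Val}^C>0$, then $\mathrm{Val}^C=U$.*

Under these assumptions, nothing beats the behavior seen in Section 1: repeat one cycle, and settle the remaining debts rarely and one at a time.

**Corollary 1.** *Consider specifications with payoffs of shape $\varphi$, non-positive slopes, and unary traversal times. Deciding whether $\mathrm{Val}^C\ge\lambda$ for a given $\lambda>0$ is in P if $\varphi$ is convex, and PSPACE-hard otherwise.*

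## 5 Algorithm

In a simple cycle of duration $T$, every gap equals $T$. Once $T$ is fixed, the payoffs therefore become ordinary node weights. Optimizing such weights over simple cycles of a given duration is NP-hard in general. Algorithm 1 optimizes over all cycles and restores simplicity afterwards.

**Algorithm 1** (convex payoffs).

1. For each $T<k_{\max}$, find a wait-free cycle $\beta_T$ of duration $T$ maximizing the sum of $Q_v(T)$ over its visits, if one exists.
2. Find a simple wait-free cycle $\beta_\infty$ maximizing $\sum_{v\in S(\beta)}Q_v(k_{\max})/T(\beta)$.
3. From each of these cycles, repeatedly cut out a shortest gap until the remainder is simple.
4. Among the removed pieces and the remainders, return a cycle with the largest $\rho$.

Step 1 is a dynamic program over the initial node, the current node and the elapsed time. It takes $O(|S|^3k_{\max}^2)$ arithmetic operations in total. Step 2 is a maximum ratio cycle computation, which takes polynomial time [Megiddo, 1979]. Step 3 processes cycles of length at most $\max\{k_{\max},|S|\}$.

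## 6 Conclusion

Among piecewise linear shapes, convexity separates the polynomial cases of periodic recurrent routing from the PSPACE-complete ones. Our reduction for shapes that are neither convex nor concave uses asymmetric traversal times and node-specific parameters. We leave open the classification for symmetric times, for identical payoffs at all nodes, and for non-convex shapes that are not piecewise linear.

## A Proofs

### A.1 Proof of Proposition 1

We use the configuration graph of [Klaška et al., 2023]. A configuration records the current node and, for every node, the time since its last visit, truncated at $k_{\max}$. A configuration and a move with its wait determine the next configuration and the $Q$-payoff. Closed walks in this graph correspond to cycles with the same $W$ and $T$.

Let $\rho_0$ be the supremum of $\rho$ over cycles with waits at most $k_{\max}$. It is a maximum cycle ratio in a finite graph of exponential size, so it is attained by a cycle of at most exponential length.

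If $D=\emptyset$, then $\rho^*=\rho_0$. Otherwise, $\rho^*=\max\{\rho_0,0\}$. Indeed, shortening a longer wait to $k_{\max}$ preserves $W$ and decreases $T$, while prolonging a wait indefinitely drives $\rho$ to $0$. This proves (a).

For (b), guess a closed walk move by move. Store only its first and current configurations, a step counter, and the sums $W$ and $T$. This takes polynomial space, and Savitch's theorem applies.

For (c), attach configurations to the states of the RFM schedule, and take a recurrent class of the resulting finite chain. Almost surely, $\mathit{last}_v(n)/T_n\to1$ for every node occurring in it. By (1), the value is $\sum_vc_v$ plus the long-run ratio of $Q$-payoff to time.

The transition frequencies in the class form a positive circulation. It decomposes into closed walks, and any prescribed closed walk of the class can be given positive weight. The ratio is therefore a weighted average of values of $\rho$. So it is at most $\rho^*$, and equality forces every closed walk of the class to be optimal.

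Finally, take a closed walk of length at most $|S||M|$ in the original chain. After $k_{\max}$ repetitions, its configurations repeat as well. Hence it lifts to a closed walk of the class. ∎

### A.2 Proof of Theorem 1

Each $Q_v$ is convex and eventually constant, and hence non-increasing on $\mathbb N_+$.

**Lemma 1.** *Let all payoffs be convex, and let $\beta$ be a non-simple cycle. Let $\gamma$ be the part of $\beta$ traversed during a shortest gap, taken over all nodes, and let $\beta'$ be the rest. Then $\gamma$ is simple and $W(\beta)\le W(\gamma)+W(\beta')$.*

*Proof.* Let the gap belong to $z$ and have duration $g$. Some node has two gaps, so $g<T(\beta)$, and both $\gamma$ and $\beta'$ are cycles through $z$. A repetition inside $\gamma$ would give a shorter gap, so $\gamma$ is simple. We compare the contributions of each $u\in S(\beta)$.

- If $u=z$, its gaps are just distributed between $\gamma$ and $\beta'$.
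- If $u\notin S(\gamma)$, one of its gaps shrinks by $g$, which cannot decrease $Q_u$.
- If $u\in S(\gamma)$ is visited only once in $\beta$, its gap shrinks from $T(\beta)$ to $g$.
- Otherwise, the visit to $u$ inside $\gamma$ separates two gaps $x,y$ whose union covers $\gamma$. They are replaced by $g$ in $\gamma$ and $x+y-g$ in $\beta'$. Since $x,y\ge g$, convexity gives
$$Q_u(x)+Q_u(y)\le Q_u(g)+Q_u(x+y-g).$$

Summing over $u$ proves the lemma. ∎

As $T(\beta)=T(\gamma)+T(\beta')$, we get $\rho(\beta)\le\max\{\rho(\gamma),\rho(\beta')\}$. By induction, Step 3 applied to any cycle $\beta$ produces a simple cycle $\gamma$ with
$$\rho(\gamma)\ge\rho(\beta),\qquad S(\gamma)\subseteq S(\beta).\tag{2}$$

Deleting the waits of a simple cycle does not decrease $W$ and does not increase $T$. So it does not decrease $\rho$ when $\rho\ge0$.

Let $\gamma$ now be a best simple wait-free cycle. By the above, $\gamma$ is optimal if $D=\emptyset$ or $\rho(\gamma)\ge0$. In the remaining case, every cycle has negative $\rho$, and long waits give $\rho^*=0$.

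It remains to verify Algorithm 1. Let $T=T(\gamma)$, and suppose first that $T<k_{\max}$. Every gap of $\beta_T$ is at most $T$, so
$$W(\beta_T)\ \ge\sum_{\text{visits }v\text{ of }\beta_T}Q_v(T)\ \ge\sum_{v\in S(\gamma)}Q_v(T)=W(\gamma).$$
Thus $\rho(\beta_T)\ge\rho(\gamma)$. If $T\ge k_{\max}$, the objective of Step 2 equals $\rho$ on $\gamma$ and is at most $\rho$ on $\beta_\infty$. Thus $\rho(\beta_\infty)\ge\rho(\gamma)$. In both cases, (2) shows that the output is at least as good as $\gamma$. ∎

### A.3 Proof of Theorem 2

Membership in PSPACE is Proposition 1(b). The memory bound follows from the length bound by Proposition 1(c).

Subtracting a linear function from $\varphi$ does not change the payoffs of shape $\varphi$. We may therefore assume that $\varphi$ is eventually constant. All payoffs below have zero slope, so $\mathrm{Per}=\rho^*$. All constructions work for every $D$.

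#### Concave shapes

We use the following result [Ho and Ouaknine, 2015, Theorem 15]. Given an integer metric on a set $S$ with $|S|\ge2$ and positive integer deadlines $\delta_v$, it is PSPACE-complete to decide whether some infinite walk visits every $v$ infinitely often with gaps at most $\delta_v$. This holds with numbers in unary. If such a walk exists, a periodic one exists.

Let $\varphi$ be concave and not affine. Its first piece has slope $s>0$, and the slope first changes at some $b>0$. Put
$$P_v(t)=\frac{\delta_v}{bs}\bigl(\varphi(bt/\delta_v)-\varphi(0^+)\bigr).$$
Then $P_v(t)=t$ for $t\le\delta_v$ and $P_v(t)<t$ otherwise. Moreover, $k_v=O(\delta_v)$. Use the metric as traversal times, with $\mathit{time}(v,v)=1$.

Every cycle has $\rho\le|S|$, with equality iff it visits all nodes and meets all deadlines. Deleting waits and self-loops preserves these properties. By Proposition 1(a), $\mathrm{Per}\ge|S|$ iff the deadline instance is solvable. This proves (a).

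For (b), arrange $n\ge2$ layers in a ring. Layer $i$ has $p_i$ nodes with deadline $np_i$, where $p_i$ is the $i$-th prime. Moves to the next layer take time $1$, and all other moves exceed every deadline. Serving each layer in round-robin order meets the deadlines.

Conversely, a cycle that visits all nodes and meets the deadlines follows the ring. It sees all nodes of layer $i$ in any $p_i$ consecutive rounds, so its choices in that layer have least period $p_i$. Its number of rounds is thus a multiple of $p_1\cdots p_n\ge2^n$.

#### Shapes that are neither convex nor concave

We first construct a hard problem about timing alone. In Lemmas 2 and 3, sequences are indexed by $\mathbb Z$, their periods are taken to be multiples of $n$, and subscripts of sets are read modulo $n$.

**Lemma 2.** *There is a fixed alphabet $\Sigma$ with the following property. From a quantified Boolean formula $\Phi$, one can compute in polynomial time an even $n\ge|\Phi|$ and relations $H_i,V_i\subseteq\Sigma^2$ for $0\le i<n$, with every $V_i$ irreflexive, such that $\Phi$ is true iff some periodic sequence satisfies*
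$$(s_j,s_{j+1})\in H_j,\qquad(s_j,s_{j+n})\in V_j\qquad\text{for all }j.\tag{3}$$
*Every such sequence has period at least $n2^n$.*

*Proof.* Fix a deterministic one-tape machine that evaluates formulas in polynomial space. Choose an even, polynomially bounded $n\ge|\Phi|$ such that on $\Phi$ the machine uses at most $n$ cells and fewer than $2^n$ steps. Halting configurations are their own successors.

A *row* is a word of length $n$ with two tracks, holding a configuration and an $n$-bit counter. If the counter is below $2^n-1$, the next row holds the successor configuration and the incremented counter. Otherwise, the configuration must be accepting, and the next row holds the initial configuration and counter $0$. A periodic sequence of rows exists iff $\Phi$ is true, and its period is then a multiple of $2^n$.

Two consecutive rows can be checked by a nondeterministic automaton reading them in parallel. It has a constant number of states, and its transitions depend on the position so as to encode $\Phi$. A letter of $\Sigma$ consists of a source state, a cell of the current row, a cell of the next row, a target state, and a bit.

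The relation $H_i$ requires its first letter to be a transition allowed at position $i$. For $i<n-1$, the target of the first letter must be the source of the second. For $i=n-1$, that target must be accepting and that source initial. The relation $V_i$ requires that the next-row cell of its first letter be the current-row cell of its second, and that their bits differ. Solutions of (3) then describe exactly the valid sequences of rows. ∎

**Lemma 3.** *Let $N=2^{|\Sigma|}$. From the relations of Lemma 2, one can compute in polynomial time sets $A_i,B_i$ of integers of absolute value at most $N^2$ such that (3) has a solution with a given period iff the following system does:*
$$x_j\in A_j,\qquad y_j:=x_j+\dots+x_{j+n-1}\in B_j\qquad\text{for all }j.\tag{4}$$

*Proof.* Identify $\Sigma$ with $\{1,2,4,\dots,N/2\}$. A non-zero difference of two letters then determines both letters. Let $m_j=1$ for even $j$ and $m_j=N$ for odd $j$, and put
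$$A_i=\{m_{i+1}u-m_is:(s,u)\in H_i\},\qquad B_i=\{m_i(q-p):(p,q)\in V_i\}.$$
Given a solution of (3), take $x_j=m_{j+1}s_{j+1}-m_js_j$. Since $n$ is even, $y_j=m_j(s_{j+n}-s_j)\in B_j$.

Conversely, let $x$ solve (4). Choose pairs $(s_j,u_{j+1})\in H_j$ representing $x_j$ and $(p_j,q_j)\in V_j$ representing $y_j$, with the same period as $x$. The identity $y_{j+1}-y_j=x_{j+n}-x_j$ becomes
$$m_{j+1}\bigl((q_{j+1}-p_{j+1})-(u_{j+1+n}-u_{j+1})\bigr)=m_j\bigl((q_j-p_j)-(s_{j+n}-s_j)\bigr).$$
One multiplier is $1$ and the other is $N$. The integers they multiply have absolute value below $N$, so both integers vanish. Hence, for all $j$,
$$s_{j+n}-s_j=q_j-p_j=u_{j+n}-u_j.$$
This difference is non-zero because $V_j$ is irreflexive. Therefore $(s_j,s_{j+n})=(p_j,q_j)=(u_j,u_{j+n})$. In particular $u_j=s_j$, and $s$ solves (3). ∎

The next lemma shows that rescaled copies of $\varphi$ can test membership in an arbitrary set, provided the return time stays in a narrow range.

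**Lemma 4.** *Let $\varphi$ be an eventually constant shape that is neither convex nor concave. There is an integer $L_0\ge2$ with the following property. Given integers $h\ge1$ and $L\ge L_0h$ and a set $B\subseteq\{-h,\dots,h\}$, one can compute in time polynomial in $L$ a rational $\eta$ and payoffs $R_1,\dots,R_{2h}$ of shape $\varphi$, each constant beyond $O(L)$, such that*
$$\sum_{l=1}^{2h}R_l(L+y)=\eta\,(L+y)-[y\notin B]\qquad\text{for all integers }|y|\le h.$$

*Proof.* Let $\chi(y)=-[y\notin B]$. It suffices to find at most $2h$ weights $w_s\ge0$ and scales $r_s=O(L)$ such that $\sum_sw_s\varphi((L+y)/r_s)-\chi(y)$ is affine in $y$. We then write this affine function as $\eta(L+y)+f$, subtract $f$ from one payoff, and pad with zero payoffs.

Below, we evaluate $\varphi$ at distance $O(h/L)$ from a breakpoint. We take $L_0$ so large that only the two adjacent pieces matter.

*Suppose $\varphi$ is continuous.* Then its slope increases at some breakpoint and decreases at another. Up to an affine function,
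$$\chi(y)=\sum_{|s|<h}e_s\max\{y-s,0\},\qquad e_s=\chi(s+1)-2\chi(s)+\chi(s-1).$$
For each $s$, choose a breakpoint $b$ whose slope change $\kappa\ne0$ satisfies $e_s\kappa\ge0$. Put $r_s=(L+s)/b$. Up to an affine function, $\varphi((L+y)/r_s)$ equals $(\kappa/r_s)\max\{y-s,0\}$. So $w_s=e_sr_s/\kappa$ works.

*Suppose $\varphi$ jumps by $J\ne0$ at $b$.* Let $\kappa$ be the slope change there. For $-h<s\le h$, put $r_s=(L+s-\frac12)/b$. Up to an affine function, $\varphi((L+y)/r_s)$ equals $Jg_s(y)$, where
$$g_s(y)=[y\ge s]\Bigl(1+\frac{\kappa\,(y-s+\frac12)}{Jr_s}\Bigr).$$
Define a square matrix by $G_{y,s}=g_s(y)-g_s(y-1)$ for $-h<y,s\le h$. All entries of $G-I$ are $O(1/L)$, so $\|G-I\|_\infty\le\frac13$ for large $L_0$. Consequently, $\|G^{-1}\|_\infty\le\frac32$, and all entries of $G^{-1}\mathbf 1$ are at least $\frac12$.

Let $\nabla\chi$ be the vector of differences $\chi(y)-\chi(y-1)$, whose entries lie in $\{-1,0,1\}$. Then
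$$w=G^{-1}\Bigl(\frac{\nabla\chi}{J}+\frac{3}{|J|}\mathbf 1\Bigr)$$
is non-negative. The function $\sum_sw_sJg_s-\chi$ has constant differences, so it is affine. ∎

**The specification.** Take the sets $A_i,B_i$ of Lemma 3, and put
$$h=nN^2,\qquad \ell=(L_0+4)h,\qquad L=n\ell.$$
Every node $u$ gets a service time $d_u$ and a function $R_u$. For each $i\in\{0,\dots,n-1\}$, we create:

- a *station*, which is a sequence of $2h$ nodes with $d_u=1$. They carry the functions given by Lemma 4 for $B_i$, with the associated constant $\eta_i$;
- a *link* node for every $x\in A_i$, with $d_u=\ell-2h+x>0$ and $R_u=0$.

*Ring moves* lead along each station, from its last node to its links, and from these links to the first node of the next station. Put $\mathit{time}(u,v)=d_u$ for ring moves and $\mathit{time}(u,v)=d_u+1$ for all others. The triangle inequality holds because every move takes at least one time unit.

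Let $R_{\max}=\max_{u,t}|R_u(t)|$ and $\eta=\sum_i\eta_i$. Define
$$K=\sum_i\bigl(3L|\eta_i|+6hR_{\max}\bigr),\qquad \lambda=K+1,\qquad P_u(t)=R_u(t)+(\lambda-\eta)d_u.$$
These payoffs have shape $\varphi$, and the construction takes polynomial time.

**Correctness.** Call a step *regular* if it is a ring move without a wait. For a cycle $\beta$, let $E$ be $T(\beta)$ minus the total service time of its visits. Then $E$ is at least the number of irregular steps, and $E=0$ if there are none. Writing $t$ for the gap that precedes a visit, we have
$$W(\beta)-\lambda T(\beta)=\sum_{\text{visits }u}\bigl(R_u(t)-\eta d_u\bigr)-\lambda E.\tag{5}$$

*Suppose all steps are regular.* Then $\beta$ follows the ring, and its links form a periodic sequence $x_j\in A_j$. The time from the $j$-th station pass to the next is $\ell+x_j$. Each node of the $j$-th pass is therefore revisited after time $L+y_j$, where $|y_j|\le h$. By Lemma 4, the $R$-payoffs at station $i$ add up to $\eta_iT(\beta)$ minus the number of its passes with $y_j\notin B_j$. So (5) is at most $0$, with equality iff $x$ solves (4).

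*Suppose some step is irregular.* Deleting the irregular steps leaves at most $E$ paths along the ring, some of which may be single visits. Fix one path, with total service time $\Delta$, and a station $i$.

Every complete pass through this station after the first one has $R$-payoff at most $\eta_i$ times its return time. A round takes at most $L+h$, so these return times add up to a number between $\Delta-(2L+4h)\ge\Delta-3L$ and $\Delta$. The first complete pass and the at most two incomplete ones contain at most $6h$ visits. The station therefore contributes at most
$$\eta_i\Delta+3L|\eta_i|+6hR_{\max}.$$
Summing over $i$, each path contributes at most $K$ to the sum in (5). Hence (5) is at most $KE-\lambda E<0$.

We have shown that $\rho(\beta)\le\lambda$ for all cycles, with equality exactly for the ring cycles that encode solutions of (4). Since $\lambda>0$, Proposition 1(a) and Lemmas 2 and 3 show that $\mathrm{Per}\ge\lambda$ iff $\Phi$ is true. This proves (a). For true formulas, optimal cycles exist and make at least $2^n$ rounds, which proves (b). ∎

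### A.4 Proof of Theorem 3

**Lower bound.** Fix a cycle $\beta$ and let $X=S(\beta)$. If $X=S$, just repeat $\beta$. Otherwise, insert detours between repetitions of $\beta$. Each detour visits a single node of $S\setminus X$, and these nodes take turns. Let the ratio between the times of consecutive detours tend to infinity. Every node is then visited infinitely often.

There are $o(T_n)$ detours up to time $T_n$, so the accumulated $Q$-payoff is $\rho(\beta)T_n+o(T_n)$. Every $v\notin X$, except the most recently visited one, has $\mathit{last}_v(n)=o(T_n)$. Since $T_{n+1}-T_n$ is bounded, (1) gives a value of at least $\rho(\beta)-\pi(X)-\mu(X)$.

**Upper bound.** Let $U'=U$ if $D=\emptyset$, and $U'=\max\{U,0\}$ otherwise. Fix a schedule $\alpha$ and put $F=F(\alpha)$. We show that $\mathrm{MP}^C(\alpha)\le U'$, which implies the remaining claims. The constants in $O(1)$ depend only on $\mathcal S$.

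List $S\setminus F$ as $u_1,\dots,u_p$ in order of non-decreasing penalty. Let $n_1$ be any position at which $\alpha$ visits $u_1$. For $l>1$, let $n_l$ be the first position of $u_l$ after $n_{l-1}$, and put $n=n_p$. *Mark* the positions $1,n_1,\dots,n_p$, and also the last occurrence of every node among the first $n$ positions. There are at most $2|S|+1$ marks.

For consecutive marks $i<j$, define:

- $\Delta=T_j-T_i$;
- $X$, the set of nodes at the positions strictly between $i$ and $j$;
- $Y$, the set of nodes at the positions $j,\dots,n$.

Last occurrences are marked, so $X\subseteq Y$ and
$$\sum_v\pi_v\,\mathit{last}_v(n)=\sum_{\text{consecutive marks}}\pi(Y)\,\Delta.\tag{6}$$

We claim that
$$\pi(X)+\mu(X)\le\pi(Y)+\pi(F).\tag{7}$$
It suffices to show that if $S\setminus(X\cup F)$ is non-empty, then one of its nodes of largest penalty lies in $Y$. If $j\le n_1$, then $Y$ contains all of $S\setminus F$. Otherwise, $n_{l-1}\le i<j\le n_l$ for some $l$. In that case $u_l\notin X$, so a node of largest penalty can be chosen among $u_l,\dots,u_p$. All of these lie in $Y$, which proves (7).

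If $X\neq\emptyset$, close the positions $i+1,\dots,j-1$ into a cycle $\beta$ by one wait-free move. Then $S(\beta)=X$ and $T(\beta)=\Delta'+O(1)$, where $\Delta'=T_{j-1}-T_{i+1}$. Closing changes at most one return time per node. By the definition of $U$ and by (7),
$$\sum_{i<m<j}Q_{v_m}(t_m)=W(\beta)+O(1)\le\bigl(U'+\pi(Y)+\pi(F)\bigr)\Delta'+O(1).$$
If $X=\emptyset$, the resulting bound holds with $\Delta'=0$.

We may replace $\Delta'$ by $\Delta$ in this bound. If $D=\emptyset$, they differ by $O(1)$. Otherwise, the coefficient is non-negative and $\Delta'\le\Delta$. The marked positions contribute $O(1)$ to the $Q$-payoff, so (1) and (6) yield
$$\sum_{m\le n}P_{v_m}(t_m)\le\bigl(U'+\pi(F)\bigr)T_n+O(1).$$
The same case distinction lets us replace $T_n$ by $T_{n+1}$. As $n$ can be arbitrarily large, the limit inferior in $\mathrm{MP}^C(\alpha)$ is at most $U'+\pi(F)$. The charge for $F$ then gives $\mathrm{MP}^C(\alpha)\le U'$. ∎

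### A.5 Proof of Corollary 1

For $\lambda>0$, Theorem 3 shows that $\mathrm{Val}^C\ge\lambda$ iff $U\ge\lambda$. With zero slopes we have $U=\mathrm{Per}$, so hardness follows from Theorem 2(a).

Now let the payoffs be convex. Number the nodes $1,\dots,|S|$ by non-increasing penalty, and put $\pi_{|S|+1}=0$. For every $X\subseteq S$,
$$\pi(X)+\mu(X)=\min_{1\le j\le|S|+1}\Bigl(\pi_1+\dots+\pi_j+\sum_{v\in X,\ v\ge j}\pi_v\Bigr),$$
and the minimum is attained at the least $j\notin X$. In particular, the left side is monotone in $X$. By (2) and the deletion of waits, a positive $U$ is attained by a simple wait-free cycle.

For every $j$ and every $T\le|S|\cdot\max_{u,v}\mathit{time}(u,v)$, use the dynamic program of Algorithm 1 to maximize
$$\sum_{\text{visits }v}\Bigl(\frac{Q_v(T)}{T}-[v\ge j]\,\pi_v\Bigr)-(\pi_1+\dots+\pi_j)$$
over wait-free cycles $\beta$ of duration $T$. This expression never exceeds $\rho(\beta)-\pi(S(\beta))-\mu(S(\beta))$, and equality holds for simple $\beta$ and the best $j$. Hence $U\ge\lambda$ iff one of these polynomially many maxima is at least $\lambda$. ∎
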